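# The Price of Age Thresholds When Preemption Cost Grows Linearly with Attained Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni and Tripathi model transformer inference as an M/G/1 queue in which a preempted job must restore its cache, and propose the Multi-Level-Priority-Threshold (MLPT) policy. We determine how far this policy can be improved when resuming a job with attained service $a$ takes time $\gamma a$, for a fixed $0<\gamma<1$. As the load $\rho$ tends to one, the worst-case ratio over size distributions between the mean response times of the best equal-quantum MLPT policy and the optimal policy is $(1+o(1))/\big(\gamma(2-\gamma)(1-\rho)\big)$. Unequal or randomized thresholds do not reduce the order of this loss. Consider Pareto sizes of index $\alpha\in(1,2)$, truncated at a point $\ell$ that exceeds a fixed power of $1/(1-\rho)$. In heavy traffic, every policy that preempts at ages chosen independently of the queue has mean response time $\Omega(\ell^{2-\alpha}/(1-\rho))$. We give a policy, Sweep, that uses no size information and achieves $O(\ell^{2-\alpha})$. This is optimal up to a constant factor, even among schedulers that know all sizes and future arrivals.

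## 1 Introduction

An inference request accumulates a Key-Value (KV) cache as it runs, so interrupting it becomes more expensive with its attained service, or *age*. Ni and Tripathi [1] capture this effect in their $M/G^g/1^C_\beta$ queue. They show that the Gittins policy can be unstable there, and they propose MLPT-$(\theta,k)$, which preempts a job only at the ages $\theta,2\theta,\dots,(k-1)\theta$. They derive its mean response time and observe gains of 15% to 50% over FCFS. Their work leaves open how far MLPT is from the optimal policy.

There is reason to expect the distance to be small. When preemption is free, an age-based priority rule is optimal [2], and a monotone one is within a constant factor of optimal [3]. We show that a cost proportional to age destroys this guarantee.

The cause is a conflict between two constraints. First, a long job must at some point hold the server for a constant fraction of its size, because it makes no progress until its cache is restored. This leaves a backlog of new jobs, which can be cleared quickly only by preempting them early. Second, the fraction of time available for restoration is at most $1-\rho$. A policy with fixed thresholds treats all new jobs alike, so it cannot afford to preempt many of them early. A better policy reserves early preemption for the backlog.

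### 1.1 Contributions

We consider linear memory growth and a fixed restoration factor $0<\gamma<1$.

- **A limit on all policies.** No policy improves on FCFS by a factor greater than $(1+o(1))/\big(\gamma(2-\gamma)(1-\rho)\big)$ as $\rho\to1$. This holds uniformly over size distributions with finite variance, even if sizes and future arrivals are known (Theorem 3).
- **The worst case of MLPT.** There are distributions on which the best MLPT-$(\theta,k)$ policy loses this entire factor, including the constant, to a policy with no size information (Theorem 9).
- **A separation for all age-based policies.** For Pareto sizes of index $\alpha\in(1,2)$ truncated sufficiently far out, every age-based policy loses a factor $\Omega(1/(1-\rho))$. Its thresholds may be arbitrary and random, and it may serve jobs in any order. On the same instances, Sweep is within a constant factor of optimal (Theorem 8).

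The distributions in the last two results vary with the load. In the Pareto case, only the truncation point needs to do so.

### 1.2 Related Work

**Queuing Analysis.** Index policies are known to lose exact optimality under switching costs [4, 5], and optimal M/G/1 scheduling with preemption delays is posed as an open problem in [6]. Scully and Harchol-Balter [7] give a rule of thumb for spacing preemption checkpoints. Ramakrishna, Peng and Scully [8] analyze class-based priority with overhead. Like [1], these two papers evaluate particular policies. To our knowledge, the loss of age-based policies relative to the optimum has not been quantified.

**Competitive Analysis.** For total completion time, constant competitive ratios are known when a preemption destroys all [9] or part [10] of a job's progress. In [9], fixed geometric thresholds suffice. Our results show that such thresholds have no constant guarantee for steady-state response time.

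**Techniques.** Lemma 4 adapts the work decomposition argument for queues with vacations [11, 12]. Sweep borrows geometric levels from multilevel feedback queues [13], and its analysis uses the branching-process view of exhaustive polling [14].

## 2 System Model

Jobs arrive as a Poisson process of rate $\lambda$. Their service times are i.i.d. copies of $S>0$, with $\bar F(a)=\Pr(S>a)$ and $\mathbb E[S^2]<\infty$. We write
$$\rho=\lambda\mathbb E[S]<1,\qquad \varepsilon=1-\rho,\qquad \phi=\gamma(2-\gamma)=1-(1-\gamma)^2 .$$

In [1], $S$ is an increasing bijective function of the intrinsic job size, determined by the memory capacity $C$ and the slowdown $\beta$. Every law of $S$ therefore occurs for every $C$ and $\beta$, and we work directly with $S$. As in Section 4.3 of [1], age is measured in units of service time and the memory footprint is $g(a)=a$.

### 2.1 Runs and Restoration

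A *run* begins when a job is given the server and ends when the job completes or is preempted. A run that begins at age $a$ spends time $\gamma a$ on restoration, after which the age advances at rate one. A run may be stopped at any time. Only the running job keeps its memory (Assumption 1 of [1]), so an interrupted restoration is lost.

### 2.2 Policies

A policy is *stable* if its schedule has a version that is jointly stationary with the arrivals and in which each job completes after finitely many runs. Expectations refer to this version, and $\mathbb E[T]=\infty$ for an unstable policy. We use Campbell's formula, rate conservation, and Little's law $\mathbb E[N]=\lambda\mathbb E[T]$, where $N$ is the number of jobs present [15].

A policy is *blind* if it uses only the observed past and independent randomness. Given that past, future arrivals are Poisson, and a job of age $a$ has the law of $S$ given $S>a$. Let $T^*$ be the infimum of $\mathbb E[T]$ over blind policies.

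**Definition (Age-based policy).** A blind policy is *age-based* if each job, on first entering service, receives a closed set $\Theta\subseteq(0,\infty)$ with the two properties below. The set is drawn from a fixed law, independently of the past and of the job's size.

- **(A1)** The job is preempted only at ages in $\Theta$.
- **(A2)** If an arrival occurs while the job is advancing through age $a$, the run ends no later than age $\min(\Theta\cap[a,\infty))$.

Here $\min\emptyset=\infty$. The law of $\Theta$ may depend on all system parameters, and the choice of the next job to serve is unrestricted.

**Remark 1.** MLPT is age-based, with equal or unequal quanta. So is its variant in [1] that skips a preemption when no job of higher priority is waiting. The class also contains priority rules that rank a job by its age, possibly with a nonnegative penalty for being out of service. For such a rule, let $\Theta$ be the set of ages at which a running job yields to a new one, with ties resolved so that $\Theta$ is closed. Then (A2) is immediate. By induction no waiting job outranks a new one, which gives (A1).

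## 3 A Lower Bound for All Policies

Policies in this section need not be blind. Fix $s\ge0$ such that $S\ge s$ almost surely. The *late part* of a run is the portion during which the job's age is at least $s$. For $s=0$ it is the whole run.

Let $V_s$ be the expected sum of the squared lengths of a job's late parts. Let $A$ be the number of arrivals since the current late part began, with $A=0$ if none is in progress. These $A$ jobs have not yet been served.

**Lemma 1 (Long runs are unavoidable).** *Every stable policy has $V_s\ge\phi\,\mathbb E[(S-s)^2]$.*

*Proof.* Take a job with $S>s$. Consider its runs that make progress and end above age $s$. Let $a_1<\dots<a_m=S$ be their final ages and $r_1,\dots,r_m$ the lengths of their late parts. Then $a_1-s\le r_1$. For $i\ge2$ we have $a_i=(1-\gamma)a_{i-1}+r_i$, so $a_i-s\le(1-\gamma)(a_{i-1}-s)+r_i$. By Cauchy–Schwarz,
$$S-s\le\sum_{i=1}^m(1-\gamma)^{m-i}r_i\le\Big(\frac1\phi\sum_{i=1}^m r_i^2\Big)^{1/2}.\qquad\square$$

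A scheduler can try to place long runs in periods with few arrivals. The next lemma limits the benefit.

**Lemma 2 (Long runs create a backlog).** *Every stable policy has $\mathbb E[A]\ge y^2/2-y$ for all finite $y$ with $0\le y\le\lambda\sqrt{V_s}$.*

*Proof.* We may assume $y>2$. Put $\eta=1/y$. Let $P(u)$ count the arrivals in $(-u,0]$, and let
$$D=\sup_{u\ge0}\{(1-\eta)\lambda u-P(u)\}.$$
Since $e^{-2\eta}\le1-2\eta+2\eta^2$, the process $\exp\big(2\eta[(1-\eta)\lambda u-P(u)]\big)$ is a supermartingale. Hence $\Pr(D>d)\le e^{-2\eta d}$ and $\mathbb E[D]\le y/2$.

Let $\tau$ be the elapsed time of the late part in progress at time $0$, or zero if there is none. Campbell's formula gives $\mathbb E[\tau]=\lambda V_s/2$. On every sample path, $A=P(\tau)\ge(1-\eta)\lambda\tau-D$. Therefore $\mathbb E[A]\ge(1-1/y)y^2/2-y/2$. $\square$

We also use a bound of Wierman, Harchol-Balter and Osogami [16]: in the M/G/1 queue with free preemption, SRPT satisfies $\lambda\mathbb E[T]\ge\ln(1/\varepsilon)$. SRPT minimizes the number of jobs on every sample path, so the bound holds for all policies in our model. It extends from sizes with a density to general sizes by multiplying each size by an independent uniform factor in $[1-\eta,1]$ and letting $\eta\to0$.

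**Theorem 3 (Largest possible gain over FCFS).** *Let $y=\lambda\sqrt{\phi\,\mathbb E[S^2]}$. Every policy satisfies $\lambda\mathbb E[T]\ge y^2/2-y$. If $\Lambda=\ln(1/\varepsilon)>2$, then*
$$\frac{\mathbb E[T_{\rm FCFS}]}{\mathbb E[T]}\le1+\frac{1}{\phi\,\varepsilon\,\big(1-\sqrt{2/\Lambda}\big)} .$$

*Proof.* The first claim follows from $N\ge A$ and Lemmas 1 and 2 with $s=0$.

The Pollaczek–Khinchine formula gives $\lambda\mathbb E[T_{\rm FCFS}]=\rho+y^2/(2\phi\varepsilon)$, and every policy has $\lambda\mathbb E[T]\ge\rho$. If $y^2\le2\Lambda$, then $\lambda\mathbb E[T]\ge\Lambda\ge y^2/2$. Otherwise,
$$\lambda\mathbb E[T]\ge\frac{y^2}{2}\Big(1-\frac2y\Big)\ge\frac{y^2}{2}\big(1-\sqrt{2/\Lambda}\big).$$
Both cases give the second claim. $\square$

## 4 A Lower Bound for Age-Based Policies

An age-based policy drains a backlog at a rate determined by the load $\delta$ that it defers. The next lemma expresses this, and bounds how much deferral the policy can afford.

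**Lemma 4 (Slow draining).** *Let $S$ be bounded with $S\ge1$. For a stable age-based policy, put $\zeta=\min(\Theta\cap[1,\infty))$ and $\delta=\lambda\mathbb E[(S-\zeta)^+]$. Then, for all finite $y$ with $0\le y\le\lambda\sqrt{V_1}$,*
$$\lambda\mathbb E[T]\ge\frac{1-\delta/\rho}{\varepsilon+\delta}\Big(\frac{y^2}{2}-y\Big).\tag{1}$$
*Moreover,*
$$\lambda\,\mathbb E[\zeta;\,S>\zeta]\le\frac{2\varepsilon}{\gamma(1-e^{-\lambda/2})}.\tag{2}$$

*Proof.* For (1) we may assume $\mathbb E[N]<\infty$. Regard $\Theta$ as a mark that arrives with the job and is hidden until the job starts. Put $S'=\min\{S,\zeta\}$ and $\rho'=\lambda\mathbb E[S']=\rho-\delta$.

Let $U$ be the sum of $(S'-\text{age})^+$ over all jobs present. Write $U=U_w+U_r$ for the contributions of the waiting jobs and the running job. Since $S$ is bounded, $\mathbb E[U]<\infty$. Let $I$ indicate that the running job is advancing through an age below its $S'$.

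The process $U$ jumps by $S'$ at arrivals and decreases at rate $I$. Apply rate conservation to $\int_0^U\min\{v,n\}\,dv$ and let $n\to\infty$. Monotone convergence gives
$$\rho'\mathbb E[U]+\tfrac\lambda2\mathbb E[S'^2]=\mathbb E[IU].$$
Campbell's formula gives $\mathbb E[IU_r]=\frac\lambda2\mathbb E[S'^2]$. Subtracting and rearranging,
$$(1-\rho')\,\mathbb E[U_w]=\rho'\,\mathbb E[U_r]+\mathbb E[(1-I)U_w].\tag{3}$$

Take $s=1$ in the definition of $A$. The jobs counted by $A$ have not started, so their marks are independent of $(A,I)$. Thus
$$\mathbb E[(1-I)U_w]\ge\mathbb E[S']\,\mathbb E[(1-I)A].$$
By (A1), each job advances from age $1$ to age $S'$ without interruption. The arrivals during this interval form a Poisson process independent of $S'$. Hence
$$\mathbb E[IA]=\tfrac{\lambda^2}{2}\mathbb E[(S'-1)^2]\le\lambda\mathbb E[U_r],$$
so that $\rho'\mathbb E[U_r]\ge\mathbb E[S']\,\mathbb E[IA]$. Substituting both bounds into (3) yields
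$$(\varepsilon+\delta)\,\mathbb E[U_w]\ge\mathbb E[S']\,\mathbb E[A].$$

By (A1), a waiting job of age below $\zeta$ has age below $1$. Nothing has been learned about its size, so its conditional expected contribution to $U_w$ is at most $\mathbb E[S]$. Other waiting jobs contribute nothing. Therefore $\mathbb E[U_w]\le\mathbb E[S]\,\mathbb E[N]$, and (1) follows from Lemma 2.

For (2), condition on a job's marks, and suppose $S>\zeta$. The job spends time $\zeta/2\ge1/2$ advancing through the ages in $[\zeta/2,\zeta)$. An arrival occurs during this time with probability at least $1-e^{-\lambda/2}$. By (A2), the job is then preempted at an age in $[\zeta/2,\zeta]$, and later needs a restoration of length at least $\gamma\zeta/2$. The server spends at most a fraction $\varepsilon$ of its time on restoration, which gives (2). $\square$

## 5 Scheduling Design

### 5.1 The Sweep Policy

Fix caps $0=x_0<x_1<\dots<x_h=X$ with $\bar F(X)>0$. Sweep keeps FCFS queues $Q_0,\dots,Q_h$. For $i<h$, the queue $Q_i$ holds jobs of age $x_i$. The *background queue* $Q_h$ holds jobs of age at least $X$.

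> **Algorithm 1: Sweep-$(x_1,\dots,x_h)$.** Repeat the following *cycle*.
>
> 1. **Opening.** If $Q_h$ is empty, wait for an arrival. Otherwise, run the head of $Q_h$ from its age $a$ until it completes or reaches age $a/(1-\gamma)$. If unfinished, it remains at the head. Jobs that arrive in the opening join $Q_0$.
> 2. **Phases.** For $i=1,\dots,h$, repeat the following *step* until $Q_{i-1}$ is empty.
>    - Run the head of $Q_{i-1}$ until it completes or reaches age $x_i$.
>    - Run each job that arrives during this step until it completes or reaches age $x_i$. Continue until no such job is left unserved.
>    - Append the unfinished jobs of this step to $Q_i$.

A job that arrives in phase $i$ skips the thresholds $x_1,\dots,x_{i-1}$. The low thresholds are thus used only just after an opening, when there may be a backlog of new jobs. Sweep is blind, but it is not age-based.

### 5.2 Mean Response Time of the Sweep Policy

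We first show that the openings come close to the bound of Lemma 1. Put $z_j=X(1-\gamma)^{-j}$ for $j\ge0$.

**Lemma 5 (Background runs).** *For a job with $S>X$, the runs made from $Q_h$ have total length at most $2S$. Their squared lengths sum to at most $2\phi S^2$, and to at most $\phi S^2$ if $S$ is one of the $z_j$.*

*Proof.* The restorations total $\gamma\sum_{z_j<S}z_j\le S$. A run from $z_{j-1}$ to $z_j$ has length $z_j-(1-\gamma)z_{j-1}=\phi z_j$. The runs up to age $z_j$ therefore have squared lengths summing to at most
$$\phi^2z_j^2\sum_{i\ge0}(1-\gamma)^{2i}=\phi z_j^2.$$
A final run from $z_j$ to $S<z_{j+1}$ has length $S-(1-\gamma)z_j\le\phi S$. $\square$

Each job placed in $Q_0$ founds a *family*. A job that arrives during a step joins the family of the job that began the step. We follow a family until the end of its cycle. Families are i.i.d., and every phase serves them one after another in the same order.

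Let $J_i$ be the expected number of jobs that have joined a family by the end of phase $i$. Let $\pi_i$ be the expected number of its members placed in $Q_i$. Thus $J_0=\pi_0=1$. Define
$$\sigma_i=1-\lambda\mathbb E[\min\{S,x_i\}]\ge\varepsilon,\qquad \omega_i=\gamma\lambda x_i\bar F(x_i).$$

**Lemma 6 (Family means).** *A family is served for expected time $(J_i-J_{i-1})/\lambda$ in phase $i$, and*
$$J_i=\frac1{\sigma_i}\prod_{j=1}^{i-1}\Big(1+\frac{\omega_j}{\sigma_j}\Big),\qquad \pi_i=\bar F(x_i)\,J_i .$$

*Proof.* The first claim holds because members arrive at rate $\lambda$ while the family is served. Counting the survivors among old and new members gives
$$\pi_i=\pi_{i-1}\frac{\bar F(x_i)}{\bar F(x_{i-1})}+(J_i-J_{i-1})\bar F(x_i).$$
By induction, $\pi_i=\bar F(x_i)J_i$.

A step in phase $i$ is a busy period of load $1-\sigma_i$ whose first run has mean
$$w_i=\gamma x_{i-1}+\mathbb E[\min\{S,x_i\}-x_{i-1}\mid S>x_{i-1}].$$
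Hence $J_i-J_{i-1}=\lambda\pi_{i-1}w_i/\sigma_i$. Since $\lambda\bar F(x_{i-1})w_i=\omega_{i-1}+\sigma_{i-1}-\sigma_i$, we obtain $J_i=J_{i-1}(\sigma_{i-1}+\omega_{i-1})/\sigma_i$. The formula follows from $\sigma_0=1$ and $\omega_0=0$. $\square$

Let $G$ be the total number of members of a family. Appendix A shows that
$$\mathbb E[G^2]\le M:=\frac{162\,h^3(1+\lambda X)^8J_h^3}{\varepsilon^6\,\bar F(X)^2}.\tag{4}$$
Each member has at most $h$ runs in the phases, each of length at most $X$. A family is therefore served for time at most $hXG$.

**Theorem 7 (Mean response time of Sweep).** *Suppose that*
$$2\lambda\,\mathbb E[S;\,S>X]\,J_h\le\tfrac12.\tag{5}$$
*Let $V^{\rm b}$ be the expected sum, per arriving job, of the squared lengths of its background runs. Then Sweep is stable and*
$$\lambda\mathbb E[T]\le(1+K)\frac{\lambda^2V^{\rm b}}{2}+6\,\pi_hJ_h\,\lambda^2\mathbb E[S^2]+R,\tag{6}$$
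*where*
$$K=\sum_{i=1}^h(\pi_{i-1}+\pi_i)(J_i-J_{i-1}),\qquad R=M\big(1+2\lambda\mathbb E[S\mid S>X]\big)^2(J_h+\lambda hX).$$

*Proof.* **Stability.** The *turn* of a background job consists of the consecutive cycles opened by its runs. Let $Y$ be the total length of these runs, $D$ the length of the turn, and $\Xi$ the number of jobs added to $Q_h$ during the turn. Successive turns are i.i.d. By Lemma 5,
$$\mathbb E[Y]\le2\mathbb E[S\mid S>X],\qquad \bar F(X)\mathbb E[Y^2]\le4\mathbb E[S^2].$$

Given $Y$, the turn contains a Poisson$(\lambda Y)$ number of families. With $u=\lambda\mathbb E[Y]$, the compound Poisson moment formulas and (5) give
$$\mathbb E[\Xi]=u\pi_h\le\tfrac12,\qquad \lambda\mathbb E[D]=uJ_h,$$
$$\mathbb E[\Xi^2]\le\lambda^2\pi_h^2\,\mathbb E[Y^2]+uM,\qquad \mathbb E[\Xi D]\le\lambda\pi_hJ_h\,\mathbb E[Y^2]+uhXM .$$

If $Z$ is the length of $Q_h$ at the start of a turn, its length at the end is $Z-1+\Xi$. The system regenerates whenever a cycle starts with $Q_h$ empty. That cycle has one family, so it leaves at most $G$ jobs in $Q_h$. Since $\mathbb E[\Xi]\le1/2$, the expected number of turns before the next regeneration is at most $2\mathbb E[G]$. The regeneration period thus has finite mean, and Sweep is stable.

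Write $N=N^{\rm c}+N^{\rm b}$, where $N^{\rm c}$ counts the jobs present that arrived in the current cycle.

**Jobs of the current cycle.** An opening run of length $r$ contributes expected area $\lambda r^2/2$ under $N^{\rm c}$. It creates $\lambda^2r^2/2$ pairs of families in expectation. An idle opening contributes no area and creates no pair.

Consider a pair of families in phase $i$. While the earlier one is served, the later one has on average $\pi_{i-1}$ members present. While the later one is served, the earlier one has on average $\pi_i$. By independence and Lemma 6, the pair contributes expected area $K/\lambda$ over all phases.

A family also contributes expected area at most $hXM$ during its own service. Families are founded at rate at most $\lambda$, so
$$\mathbb E[N^{\rm c}]\le(1+K)\frac{\lambda^2V^{\rm b}}2+\lambda hXM.\tag{7}$$

**Jobs of earlier cycles.** We have $N^{\rm b}=0$ outside turns and $N^{\rm b}\le Z+\Xi$ during a turn, where $Z$ is independent of $(D,\Xi)$. Also,
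$$\mathbb E[(Z-1+\Xi)^2-Z^2\mid Z]\le-Z+1+\mathbb E[\Xi^2].$$
Sum this over the turns of a regeneration period. The expected sum of the values of $Z$ is then at most $M$ plus $(1+\mathbb E[\Xi^2])$ times the expected number of turns. Regenerations occur at rate at most $\lambda$, and turns at rate $\lambda\bar F(X)$. Therefore
$$\begin{aligned}
\mathbb E[N^{\rm b}]&\le\lambda M\,\mathbb E[D]+\lambda\bar F(X)\Big((1+\mathbb E[\Xi^2])\,\mathbb E[D]+\mathbb E[\Xi D]\Big)\\
&\le\tfrac32\,\pi_hJ_h\,\lambda^2\bar F(X)\mathbb E[Y^2]+M(2u+u^2)J_h+u\lambda hXM .
\end{aligned}$$
Adding (7) gives (6). $\square$

## 6 The Price of Age Thresholds

### 6.1 Truncated Pareto Sizes

Let $\bar F(a)=\min\{1,a^{-\alpha}\}$ for $a<\ell$, and $\bar F(a)=0$ for $a\ge\ell$. This describes heavy-tailed requests with a cap on their length.

**Theorem 8 (Separation for all age-based policies).** *Fix $\alpha\in(1,2)$ and $\gamma\in(0,1)$. There are positive constants $c_1,c_2,p,\varepsilon_0$, depending only on $\alpha$ and $\gamma$, such that the following hold whenever $\varepsilon\le\varepsilon_0$ and $\ell\ge\varepsilon^{-p}$.*

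1. *Every age-based policy has $\mathbb E[T]\ge c_1\ell^{2-\alpha}/\varepsilon$, and FCFS has $\mathbb E[T]\le c_2\ell^{2-\alpha}/\varepsilon$.*
2. *Every policy, blind or not, has $\mathbb E[T]\ge c_1\ell^{2-\alpha}$, and Sweep with suitable geometric caps has $\mathbb E[T]\le c_2\ell^{2-\alpha}$.*

*Proof.* Take $\varepsilon_0\le1/2$. Since $1\le\mathbb E[S]\le\alpha/(\alpha-1)$, we have $(\alpha-1)/4\le\lambda\le1$. For large $\ell$, both $\mathbb E[S^2]$ and $\mathbb E[(S-1)^2]$ are $\Theta(\ell^{2-\alpha})$. The Pollaczek–Khinchine formula gives the bound for FCFS, and Theorem 3 gives the lower bound in part 2.

**Age-based policies.** For every $a\ge1$ we have $\mathbb E[(S-a)^+]\le a\bar F(a)/(\alpha-1)$. By (2), every stable age-based policy therefore has $\delta=O(\varepsilon)$. Apply (1) with $y^2=\lambda^2\phi\,\mathbb E[(S-1)^2]$, as Lemma 1 permits. This gives $\mathbb E[T]=\Omega(\ell^{2-\alpha}/\varepsilon)$.

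**Sweep.** Choose
$$b=8^{1/(2-\alpha)},\qquad h=\Big\lceil\frac1{\alpha-1}\ln\frac{8}{(\alpha-1)\varepsilon}\Big\rceil,\qquad x_i=b^i\quad(1\le i\le h).$$
Then $X\le\varepsilon^{-O(1)}$. For $p$ large enough, $\ell>X$ and $\ell^{1-\alpha}\le(\alpha-1)\varepsilon$. Hence, for $1\le i\le h$,
$$\sigma_i=\varepsilon+\lambda\,\frac{x_i^{1-\alpha}-\ell^{1-\alpha}}{\alpha-1}\ge\frac{\lambda x_i^{1-\alpha}}{\alpha-1}\ge\frac{x_i^{1-\alpha}}4 .$$
In particular, $\omega_i/\sigma_i\le\alpha-1$. Lemma 6 gives
$$J_i\le\frac{\alpha^{i-1}}{\sigma_i}\le2^{i+1}b^{i(\alpha-1)},\qquad \pi_i\le2^{i+1}b^{-i}.$$
The last bound also holds for $i=0$. Since $4b^{\alpha-2}=1/2$,
$$K\le\sum_{i=1}^h(\pi_{i-1}+\pi_i)J_i\le(2b+4)\sum_{i\ge1}2^{-i}=2b+4,\qquad \pi_hJ_h\le2 .$$
Neither bound depends on the load.

To check (5), use $J_h\le\alpha^h/\varepsilon$, $\alpha\le e^{\alpha-1}$ and $b>e^2$:
$$2\lambda\mathbb E[S;S>X]\,J_h\le\frac{4}{\alpha-1}\,b^{-h(\alpha-1)}\,\frac{\alpha^h}{\varepsilon}\le\frac{4e^{-h(\alpha-1)}}{(\alpha-1)\varepsilon}\le\frac12 .$$

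Finally, $h$, $X$, $J_h$, $1/\bar F(X)$ and $\mathbb E[S\mid S>X]$ are all at most $\varepsilon^{-O(1)}$, uniformly in $\ell$. The same holds for $R$, so $R\le\ell^{2-\alpha}$ when $p$ is large enough. Lemma 5 gives $V^{\rm b}\le2\phi\mathbb E[S^2]$, and (6) yields $\mathbb E[T]=O(\ell^{2-\alpha})$. $\square$

Since FCFS is age-based, Theorem 3 shows that no distribution gives a separation of larger order.

### 6.2 The Worst Case of MLPT-$(\theta,k)$

We allow all $\theta>0$ and all $k\in\{1,2,\dots,\infty\}$, where $k=1$ is FCFS. As in Algorithm 1 of [1], a job pays for a restoration at every threshold that it crosses.

**Theorem 9 (Worst-case ratio of MLPT).** *Fix $\gamma\in(0,1)$. With the supremum taken over laws of $S$ with finite variance, and with $\lambda=\rho/\mathbb E[S]$,*
$$\lim_{\rho\to1}\;(1-\rho)\,\sup_{S}\;\frac{\inf_{\theta,k}\mathbb E[T_{{\rm MLPT}(\theta,k)}]}{T^*}=\frac1{\gamma(2-\gamma)} .$$

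*Proof.* Theorem 3 gives the upper bound. For the lower bound, we fix a small $\varepsilon$, construct laws indexed by $m$, and let $m\to\infty$ first. Below, $o(1)$ denotes a quantity that vanishes as $\varepsilon\to0$, uniformly in $m$.

**The distribution.** Put $X=\exp(\varepsilon^{-1/2})$, $q=\gamma\varepsilon^3/X$ and $z_j=X(1-\gamma)^{-j}$. Let $\bar F(a)=\min\{1,1/a\}$ for $a<X$. Place mass $q(1-\gamma)^{2j}$ at $z_j$ for $j=1,\dots,m$, and place the remaining mass at $X$. Then
$$\bar F(X)\le\varepsilon^3/X,\qquad \mathbb E[S;S>X]\le\varepsilon^3,\qquad \lambda=(1+o(1))\sqrt\varepsilon .$$
Each atom $z_j$ contributes $qX^2$ to the second moment. Thus $\mathbb E[S^2]/(mqX^2)\to1$ as $m\to\infty$.

**Sweep.** Use the two caps $x_1=\varepsilon^{-2}$ and $x_2=X$. Then $\sigma_1=1-\lambda(1+\ln x_1)=1-o(1)$ and $\omega_1=\gamma\lambda=o(1)$. For small $\varepsilon$, Lemma 6 gives
$$J_1=1+o(1),\qquad J_2\le2/\varepsilon,\qquad \pi_1,\pi_2\le2\varepsilon^2 .$$
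Hence (5) holds, $K=o(1)$ and $\pi_2J_2=o(1)$.

Every size above $X$ is one of the $z_j$, so $V^{\rm b}\le\phi\mathbb E[S^2]$ by Lemma 5. Since $\bar F(X)\ge q(1-\gamma)^2$, the term $R$ stays bounded as $m\to\infty$. By (6),
$$\limsup_{m\to\infty}\frac{T^*}{\lambda\mathbb E[S^2]/2}\le\phi+o(1).\tag{8}$$

**MLPT.** A single threshold $a\in[1,X)$ creates restoration load $\gamma\lambda a\bar F(a)=\gamma\lambda>\varepsilon$, which makes the policy unstable. A stable MLPT policy therefore has $\zeta\ge X$ and $\delta\le\varepsilon^3$.

Next we show that equal quanta can shorten the runs at only a bounded number of scales. Fix $\eta\in(0,1)$. Consider a job of size $S\ge2/\eta$ that is preempted $n$ times, at the ages $\theta,\dots,n\theta$.

- If $n\theta\le\eta S$, the late part of its last run (with $s=1$) has length at least $(1-\eta)S$.
- If $n\theta>\eta S$, then $\theta<S$, and at least $n/2\ge\eta S/(2\theta)$ restorations occur at ages above $\eta S/2\ge1$. Their squared lengths sum to at least $\gamma^2\eta^3S^3/(8\theta)$.

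The squared late parts of the job thus sum to at least $(1-\eta)^2S^2$, unless $\theta<S<8\theta/(\gamma^2\eta^3)$. The number of atoms $z_j$ that lie in this interval or below $2/\eta$ is at most some $m_0$ depending only on $\gamma$ and $\eta$. Hence, for every stable choice of $(\theta,k)$,
$$V_1\ge(1-\eta)^2(m-m_0)\,qX^2 .$$
Apply (1), let $m\to\infty$, and then let $\eta\to0$. We obtain
$$\liminf_{m\to\infty}\frac{\inf_{\theta,k}\mathbb E[T_{{\rm MLPT}(\theta,k)}]}{\lambda\mathbb E[S^2]/2}\ge\frac{1-\varepsilon^3/\rho}{\varepsilon+\varepsilon^3}=\frac{1-o(1)}{\varepsilon}.\tag{9}$$
Dividing (9) by (8) completes the proof. $\square$

## 7 Conclusion

With restoration cost $\gamma a$ and $0<\gamma<1$, the best MLPT-$(\theta,k)$ policy can be improved in the worst case by a factor asymptotic to $1/\big(\gamma(2-\gamma)(1-\rho)\big)$, and by no more. For the value $\gamma=0.1$ used in [1], this is about $5.26/(1-\rho)$. A loss of the same order affects every age-based policy on truncated Pareto sizes. Sweep avoids it on those instances by letting a job's first quantum depend on the phase of the cycle.

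These results concern workloads whose largest jobs are very long relative to $1/(1-\rho)$, and we have not optimized the exponent $p$ in Theorem 8. They do not determine the gap for the particular log-normal workload simulated in [1], or for sublinear memory growth.

## References

[1] J. Ni and V. Tripathi. Queuing for inference: Dynamic memory footprints and costly preemption. arXiv:2610.33923, 2026.

[2] J. Gittins, K. Glazebrook, and R. Weber. *Multi-Armed Bandit Allocation Indices*, 2nd ed. Wiley, 2011.

[3] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. Simple near-optimal scheduling for the M/G/1. *Proc. ACM Meas. Anal. Comput. Syst.* 4(1), 2020.

[4] J. S. Banks and R. K. Sundaram. Switching costs and the Gittins index. *Econometrica* 62(3), 1994.

[5] M. Asawa and D. Teneketzis. Multi-armed bandits with switching penalties. *IEEE Trans. Automat. Control* 41(3), 1996.

[6] Z. Scully. Open problem—M/G/1 scheduling with preemption delays. *Stochastic Systems* 9(3), 2019.

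[7] Z. Scully and M. Harchol-Balter. How to schedule near-optimally under real-world constraints. arXiv:2110.11579, 2021.

[8] S. Ramakrishna, E. Peng, and Z. Scully. Priority scheduling in the M/G/1 with preemption overhead. arXiv:2605.01522, 2026.

[9] S. Jäger, G. Sagnol, D. Schmidt genannt Waldschmidt, and P. Warode. Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. arXiv:2211.02044, 2022.

[10] Non-clairvoyant scheduling with lossy preemption. arXiv:2612.06462, 2026.

[11] S. W. Fuhrmann and R. B. Cooper. Stochastic decompositions in the M/G/1 queue with generalized vacations. *Oper. Res.* 33(5), 1985.

[12] O. J. Boxma and W. P. Groenendijk. Pseudo-conservation laws in cyclic-service systems. *J. Appl. Probab.* 24(4), 1987.

[13] F. J. Corbató, M. Merwin-Daggett, and R. C. Daley. An experimental time-sharing system. *Spring Joint Computer Conference*, 1962.

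[14] J. A. C. Resing. Polling systems and multitype branching processes. *Queueing Systems* 13, 1993.

[15] F. Baccelli and P. Brémaud. *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[16] A. Wierman, M. Harchol-Balter, and T. Osogami. Nearly insensitive bounds on SMART scheduling. *ACM SIGMETRICS*, 2005.

## A Second Moment of the Family Size

We prove (4). Put $c=1+\lambda X$. Every run in a phase lasts at most $X$, so the number of arrivals during it has second moment at most $c^2$.

A job that arrives during a step starts a Galton–Watson tree with offspring mean at most $\rho$. The size of this tree has mean at most $1/\varepsilon$ and variance at most $c^2/\varepsilon^3$, so its second moment is at most $2c^2/\varepsilon^3$. The number of jobs served in a step therefore has second moment at most
$$\big(1+c\sqrt{2c^2/\varepsilon^3}\big)^2\le M_0:=9c^4/\varepsilon^3 .$$

Let $n_i$ be the number of family members placed in $Q_i$, so that $n_0=1$ and $\mathbb E[n_i]=\pi_i$. In phase $i$ the family has $n_{i-1}$ i.i.d. steps. Hence
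$$\mathbb E[n_i^2]\le(\pi_i/\pi_{i-1})^2\,\mathbb E[n_{i-1}^2]+M_0\pi_{i-1}.$$
Divide by $\pi_i^2$, iterate, and use $\bar F(X)\le\pi_j\le J_h$. This gives
$$\mathbb E[n_i^2]\le J_h^2\Big(1+\frac{hM_0J_h}{\bar F(X)^2}\Big)\le\frac{2hM_0J_h^3}{\bar F(X)^2}.$$

The number of members served in phase $i$ has second moment at most $M_0\mathbb E[n_{i-1}^2]$, and $G$ is at most the sum of these $h$ numbers. By Minkowski's inequality,
$$\mathbb E[G^2]\le\frac{2h^3M_0^2J_h^3}{\bar F(X)^2}=M.\qquad\square$$
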